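# A Sharp Breakdown Threshold for Matrix Factorization without the Box Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much adversarial noise least-squares matrix factorization can absorb when its predictions are not confined to a box. Let the ground truth be an $m\times n$ matrix ($m\le n$) of rank $r$ with smallest nonzero singular value $\sigma_r$, and let each entry be observed independently with probability $p$. For bounded rank, coherence and condition number, and $(\log n)/m\ll p\ll1$, we prove three thresholds, each holding with high probability and sharp up to a factor $1+o(1)$. (I) The method breaks down when the observed noise has Frobenius norm $p\sigma_r/\sqrt2$. At any fixed fraction of this level, every global minimizer has the oracle error up to a constant. Above it, noise adapted to the sample can leave the problem without a minimizer. (II) The rank-$r$ matrices within distance $\eta$ of the truth on the sample form a bounded set until $\eta$ reaches $p\sigma_r$. (III) Dummy users who rate one item $k$ and all others $0$ ruin the predictions for honest users once they number $p^2\sigma_r^2/k^2$.

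## 1. Introduction

Matrix factorization fits a matrix of rank $r$ to the observed ratings by least squares. Wang & Xu (2012) proved that its global optimum is stable under adversarial noise, provided that all predictions are constrained to a box $[-k,k]$. Their subspace formulation omits this constraint. In their Appendix G they attribute the box to the proof technique and suggest that a finer analysis might remove it.

We ask at what noise level the box becomes necessary. The answer is $p\sigma_r/\sqrt2$. The observed signal has norm at least about $\sqrt p\,\sigma_r$, so the tolerable noise-to-signal ratio vanishes as the data become sparse. Section 3 proves stability below this level. Section 4 constructs an attack just above it. Section 5 finds the corresponding threshold for manipulators, who can add users but cannot alter honest ratings.

We briefly review earlier work. It is known that low-rank approximation with missing entries can have no solution. Gillis & Glineur (2011) and Tanner et al. (2019) give specially constructed examples, but do not say how far a randomly sampled instance lies from one. Breiding & Vannieuwenhoven (2022) compute local condition numbers, which describe infinitesimal noise. Cutler et al. (2024) study distance to ill-posedness under changes of the sampling distribution.

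The stability theorems we know of keep a constraint or regularizer (Candès & Plan, 2010; Keshavan et al., 2010; Negahban & Wainwright, 2012; Chen et al., 2020), or follow the iterates of a particular algorithm (Ma et al., 2020). We know of no earlier sharp noise threshold for the unconstrained global optimum. Exact recovery is now known at the optimal sample size (Hariri, 2026; Yan et al., 2026). We do not try to match that dependence on rank and coherence.

## 2. Formulation

### 2.1. Matrix Factorization with Missing Data

Rows are items and columns are users. The ground truth $Y\in\mathbb R^{m\times n}$, $m\le n$, has rank $r$ and compact SVD $U\Sigma V^T$. Each entry belongs to $\Omega$ independently with probability $p$, and $P_\Omega$ sets the other entries to zero. We observe $\hat Y=Y+E$ on $\Omega$, where $E$ may depend on $\Omega$, and solve

$$\min_{\operatorname{rank}X\le r}\ F(X):=\|P_\Omega(X-\hat Y)\|^2. \tag{1}$$

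The *boxed* program adds the constraint $|X_{ij}|\le k$.

We write $\|\cdot\|$ for the Frobenius or Euclidean norm and $\|\cdot\|_2$ for the operator norm. The rows of $M$ indexed by $I$ form $M_I$. User $j$ rates the items in $\Omega_j$, and item $i$ is rated by the users in $\Omega^i$. The letters $c,C$ and the symbol $O(\cdot)$ refer to absolute constants. Put

$$s=p\sigma_r,\qquad \nu=\sigma_r^{-2}\max\Big\{m\max_i\|Y_{i,:}\|^2,\ n\max_j\|Y_{:,j}\|^2\Big\}.$$

If $Y$ has coherence $\mu$ and condition number $\kappa$, then $\nu\le\mu r\kappa^2$. If its entries lie in $[-k,k]$, then $\nu\le k^2mn/\sigma_r^2$.

Fix $\delta\in(0,1/2]$ and let $\rho=c_0(\delta/\nu)^4$, where $c_0$ is a sufficiently small absolute constant. **All results assume**

$$\rho^{-12}\,\frac{\log n}{m}\le p\le\rho^{13}. \tag{2}$$

The exponents are not optimized. If $\nu$ is bounded and $(\log n)/m\ll p\ll1$, then (2) allows $\delta\to0$. "With high probability" means with probability at least $1-Cn^{-10}$.

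### 2.2. Matrix Factorization as Total Least Squares

The following picture motivates the proofs but is not used in them. Freeze the factors of all items but one. Fitting that item together with its raters is approximately a total least squares problem (Golub & Van Loan, 1980). Its design matrix has smallest singular value about $p\sigma_r$. One factor $\sqrt p$ comes from sampling the raters, and the other from sampling the items they rate.

Total least squares has no solution when the response is orthogonal to the design and longer than its smallest singular value. An adversary can halve that singular value and insert an orthogonal response of length $s/2$, at total cost $\sqrt{(s/2)^2+(s/2)^2}=s/\sqrt2$. The main work is to show that no attack involving many items and users is cheaper.

### 2.3. Properties of the Sample

In the proofs we rescale so that $\sigma_r=\sqrt{mn}$. We write $Y=AB^T$ with $A^TA=mI$, and set $d_1=pn$ and $d_2=pm$. The rows $a_i$ of $A$ and $b_j$ of $B$ then satisfy

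$$\|a_i\|^2,\ \|b_j\|^2\le\nu,\qquad B^TB\succeq nI,\qquad r\le\nu,\qquad s=\sqrt{d_1d_2}.$$

Let $\Xi_{ij}=\mathbf 1\{(i,j)\in\Omega\}-p$. Let $P_T$ be the orthogonal projection onto $T=\{WB^T+AZ^T\}$.

**Lemma 1.** *With high probability the following hold.*

- **(S1)** *For all $i,j$, we have $|\Omega^i|/d_1,\ |\Omega_j|/d_2\in[1/2,2]$. Moreover $\|U_{\Omega_j}^TU_{\Omega_j}-pI\|_2\le\rho p$ and $\|V_{\Omega^i}^TV_{\Omega^i}-pI\|_2\le\rho p$.*
- **(S2)** $\|\Xi\|_2\le\rho^5s/2$.
- **(S3)** *If $\operatorname{rank}X\le r$ and $\|P_\Omega(X-Y)\|\le2s$, then at most $\rho^6mn$ entries of $X-Y$ exceed $\rho^3$ in absolute value.*
- **(S4)** $\|P_TP_\Omega P_T-pP_T\|_2\le\rho p$.

The proof is in Appendix A. These properties are invariant under transposition. Applying (S1) column by column gives

$$\|U^TD\|\le\sqrt{(1+\rho)p}\,\|D\|\quad\text{for every }D\text{ supported on }\Omega, \tag{3}$$

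and the same bound holds for $\|DV\|$.

## 3. Stability

**Theorem 1.** *Under (2), with high probability both statements hold.*

*(a) For every $E$ with $\eta:=\|P_\Omega E\|\le(1-\delta)\,p\sigma_r/\sqrt2$, program (1) has a minimizer, and every minimizer $Y^*$ satisfies*

$$\|Y^*-Y\|\le\frac C\delta\,\frac{\eta}{\sqrt p}.$$

*(b) There is an $E$ with $\|P_\Omega E\|\le(1+\delta)\,p\sigma_r/\sqrt2$ for which (1) has no minimizer. Every minimizing sequence then tends to infinity in norm.*

**Comparison with related work.** The boxed program survives the noise in (b). If $Y$ lies in the box, the boxed solution is within $2\eta$ of $Y$ on $\Omega$. Theorem 2 of Wang & Xu (2012) then bounds its root mean square error (RMSE) by

$$2\eta/\sqrt{|\Omega|}+Ck\,(nr\log n/|\Omega|)^{1/4}.$$

This is $o(k)$ in the asymptotic regime above. So the box is necessary beyond the threshold. Below the threshold it can be dropped, and the additive term disappears as well.

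The failure in (b) also extends to nearby noise. For any $M$, the minimum of $F$ over rank-$\le r$ matrices with $\|X-Y\|\le M$ exceeds $\inf F$. Both quantities are continuous in $E$, so the inequality persists on an open set.

**Comparison with an oracle.** An oracle that knows the column space of $Y$ has worst-case error about $\eta/\sqrt p$ (Candès & Plan, 2010). Part (a) matches this up to the factor $C/\delta$, which does not depend on rank, coherence or condition number.

### 3.1. Proof of the Stability Bound

The main step is to control all rank-$r$ matrices that are close to $Y$ on the sample, with no restriction on their entries.

**Theorem 2.** *Under (2), with high probability both statements hold.*

*(a) Let $\operatorname{rank}X\le r$ and $D=P_\Omega(X-Y)$. Suppose that*

$$\|D\|\le2s,\qquad\max\{\|U^TD\|,\|DV\|\}\le(1-\delta/2)\sqrt p\,s. \tag{4}$$

*Then $\|X-Y\|\le C\|D\|/(\delta\sqrt p)$. Condition (4) holds in particular when $\|D\|\le(1-2\delta/3)s$.*

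*(b) The set $\{X:\operatorname{rank}X\le r,\ \|P_\Omega(X-Y)\|\le(1+\delta)s\}$ is unbounded.*

Comparing a minimizer with $Y$ gives only $\|D\|\le2\eta$, which would prove stability up to $s/2$. We reach $s/\sqrt2$ by comparing it with the oracle.

*Proof of Theorem 1(a).* We may assume $E=P_\Omega E$. Use the subscripts $\parallel$ and $\perp$ for components in and orthogonal to the subspace $\{P_\Omega(UZ^T):Z\in\mathbb R^{n\times r}\}$. The best fit whose columns lie in the column space of $Y$ has loss $\|E_\perp\|^2$.

Let $X$ have rank at most $r$. Suppose that it does at least as well as this fit, and at least as well as the analogous fit using the row space. Then $\|D-E\|\le\|E_\perp\|$, so

$$\|D\|\le2\eta,\qquad\|D_\parallel\|\le\|E_\parallel\|+\|E_\perp\|\le\sqrt2\,\eta\le(1-\delta)s.$$

Since $U^TD=U^TD_\parallel$, inequality (3) gives the bound on $\|U^TD\|$ in (4). The row-space fit gives the bound on $\|DV\|$.

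By Theorem 2(a), these matrices $X$ form a nonempty compact sublevel set of $F$ on which the stated error bound holds. A minimizer therefore exists and satisfies the bound. ∎

The last sentence of Theorem 2(a) follows from (3). The rest of that part is contained in the next lemma, which is proved in Appendix B.

**Lemma 2.** *Assume (S1)–(S3). Let $\operatorname{rank}X\le r$, and suppose that $D=P_\Omega(X-Y)$ has $\|D\|\le2s$. There are a factorization $X=(A+W)(B+Z)^T$ and a set $H$ of users, with complement $L$, such that:*

1. *all but at most $\rho^2m$ rows of $W$ have norm at most $\rho$;*
2. *$\nu d_2|H|\le\rho\|D\|^2$ and $\sqrt{d_2}\,\|Z_L\|\le\|U^TD\|/\sqrt p+\sqrt\rho\,\|D\|$;*
3. *if (4) holds, then $\sqrt{d_1}\|W\|+\sqrt{d_2}\|Z\|+\sqrt p\,\|X-Y\|\le C\|D\|/\delta$.*

The constant $1$ in front of $\|U^TD\|/\sqrt p$ is what makes the threshold sharp. Both lemmas hold with any upper bound in place of $\nu$, and their proofs leave room to replace $m$ by $m-1$ and $\nu$ by $2\nu$.

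## 4. Breakdown

### 4.1. A Direction of Escape

Let $J=\Omega^1$ be the set of raters of item 1. A subscript "$-$" deletes the first row. In this section write $Y_-=AB^T$ with $A^TA=(m-1)I$, and put $d_2=p(m-1)$.

Let $\omega$ be a unit right singular vector of $B_J$ for its smallest singular value. Let $f\in\mathbb R^n$ equal $B_J\omega$ on $J$ and zero elsewhere. Define

$$B'=B-f\omega^T,\qquad Y'=AB'^T,\qquad\Lambda=Y_--Y'=A\omega f^T.$$

Then

$$B'_J\omega=0,\qquad B'^Tf=0,\qquad B'^TB'=B^TB-\|f\|^2\omega\omega^T.$$

By Weyl's inequality, $\sigma_r(Y_-)^2\ge(1-\nu/m)\sigma_r^2$. By (S1) for item 1, $\|f\|^2=(1+O(\rho))\,p\,\lambda_{\min}(B^TB)$. Hence

$$q:=\sqrt{d_2}\,\|f\|=(1+O(\rho))s,\qquad p\,\sigma_r(Y')=(1+O(\rho))s.$$

The rows and columns of $Y'$ are no longer than those of $Y$, so the parameter $\nu$ of $Y'$ is at most $2\nu$. Also, $Y'$ depends on $\Omega$ only through $J$. Conditionally on $J$, Lemmas 1 and 2 therefore apply to $Y'$ and the sample in rows $2,\dots,m$. We rescale so that $\sigma_r(Y')^2=(m-1)n$. Then $\|a_i\|^2,\|b_j\|^2\le2\nu$, and (S1) gives $\|P_\Omega\Lambda\|=(1+O(\rho))s$.

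For $h\in\mathbb R^n$ supported on $J$ and $\tau>0$, let

$$X_\tau(h)=\begin{pmatrix}\tau^{-1}\omega^T\\A\end{pmatrix}(B'+\tau h\omega^T)^T. \tag{5}$$

This matrix has rank at most $r$. Its first row is $(\tau^{-1}B'\omega+h)^T$, which equals $h^T$ on $J$ and diverges as $\tau\to0$. Its other rows converge to $Y'$.

*Proof of Theorem 2(b).* Take $h$ to be the true ratings of item 1 on $J$. Then $\|P_\Omega(X_\tau(h)-Y)\|\to\|P_\Omega\Lambda\|<(1+\delta)s$. ∎

### 4.2. Proof of Theorem 1(b)

We place the data so that a limit of (5) fits them strictly better than every finite matrix.

**Step 1: The residual.** We use the least-squares certificate of Candès & Recht (2009). Let $T$ be the tangent space at $Y'$, which contains $\Lambda$. By (S4) there is $\tilde\Lambda\in T$ with $P_TP_\Omega\tilde\Lambda=p\Lambda$ and $\|\tilde\Lambda-\Lambda\|\le2\rho\|\Lambda\|$. Put $Q=P_\Omega\tilde\Lambda$. Since $P_TQ=p\Lambda$,

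$$A^TQ=d_2\,\omega f^T,\qquad QB'=0. \tag{6}$$

By (S4) again, $\|Q-P_\Omega\Lambda\|=O(\rho)s$. Next, $P_\Omega\Lambda=p\Lambda+\operatorname{diag}(A\omega)\,\Xi\operatorname{diag}(f)$, so $\|P_\Omega\Lambda\|_2\le\sqrt p\,q+2\nu\|\Xi\|_2=O(\rho)s$. Thus

$$\|Q\|=(1+O(\rho))s,\qquad\|Q\|_2=O(\rho)s. \tag{7}$$

**Step 2: The data.** An extreme point of $\{h\in[-1,1]^J:B_J^Th=0\}$ has at least $|J|-r\ge d_1/4$ coordinates equal to $\pm1$. Rescaling it gives a vector $h$ with

$$B_J^Th=0,\qquad\|h\|=q/2,\qquad\max_jh_j^2\le2d_2.$$

Let $\theta=(1-\delta)/2$. On $\Omega$, set the first row of $\hat Y$ to $h^T$ and set $\hat Y_-=Y'+\theta Q$.

The noise in the lower rows is $\theta Q-P_\Omega\Lambda$, which has norm $(1-\theta+O(\rho))s$. By (S1), the true ratings of item 1 on $J$ have norm

$$y_1\le s\sqrt{2\nu/(pm)}=O(\rho)s. \tag{8}$$

Therefore

$$\|P_\Omega E\|^2\le\Big(\frac{(1+\delta)^2}4+\frac14+O(\rho)\Big)s^2\le\frac{(1+\delta)^2s^2}2.$$

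By (5), $\inf F\le\theta^2\|Q\|^2$. It remains to show that no $X$ of rank at most $r$ has $F(X)\le\theta^2\|Q\|^2$.

**Step 3: Reduction to the raters of item 1.** Suppose that $X$ does, and let $D=P_\Omega(X_--Y')$. Then $\|D-\theta Q\|\le\theta\|Q\|$, so

$$\|D\|\le2\theta\|Q\|\le(1-2\delta/3)\,p\,\sigma_r(Y').$$

All of Lemma 2 applies, and gives $X_-=(A+W)(B'+Z)^T$ and a set $H$. Part 3 shows that $\|X_--Y'\|\le C\sqrt p\,\sigma_r/\delta<\sigma_r(Y')$, so $X_-$ has rank $r$. The first row of $X$ is therefore $((B'+Z)u)^T$ for some $u\in\mathbb R^r$. Expanding $F$ gives

$$0\ge\|D\|^2-2\theta\langle Q,D\rangle+\|((B'+Z)u-h)_J\|^2. \tag{9}$$

By (6), $\langle Q,D\rangle=d_2f^TZ\omega+\langle Q,WZ^T\rangle$. Let $I=J\setminus H$. Lemma 2 and (7) give

$$|\langle Q,D\rangle-d_2f_I^TZ_I\omega|\le d_2\sqrt{2\nu|H|}\,\|Z\|+\|Q\|_2\|W\|\|Z\|\le C\Big(\frac{\sqrt\rho}\delta+\frac\rho{\delta^2}\Big)\|D\|^2.$$

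Lemma 2 and (3) also give $d_2\|Z_I\|^2\le(1+C\sqrt\rho)\|D\|^2$. With $\chi=1-\delta/4$, inequality (9) therefore implies

$$0\ge\frac\delta8\|D\|^2+\chi d_2\|Z_I\|^2-2\theta d_2f_I^TZ_I\omega+\|((B'+Z)u-h)_I\|^2. \tag{10}$$

**Step 4: The Eckart–Young theorem.** Define two matrices with $r+1$ columns:

$$M=\Big[\sqrt{\chi d_2}\,\big(B'+\tfrac\theta\chi f\omega^T\big),\ h\Big]_J,\qquad K=\Big[\sqrt{\chi d_2}\,(B'+Z),\ (B'+Z)u\Big]_I.$$

Completing the square in (10) and using $d_2\|f_I\|^2\le q^2$, we obtain

$$0\ge\frac\delta8\|D\|^2+\|M_I-K\|^2-\frac{\theta^2q^2}\chi. \tag{11}$$

The column space of $B'_J$ and the vectors $f$ and $h$ are mutually orthogonal. So $M$ has $r-1$ singular values that are at least $\sqrt\chi\,q$, and its other two are $q/2$ and $\theta q/\sqrt\chi$. The last of these is the smallest.

Each row of $M$ has squared norm at most $4\nu d_2$, and $K$ has rank at most $r$. Hence

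$$\|M_I-K\|^2\ge\lambda_{\min}(M_I^TM_I)\ge\frac{\theta^2q^2}\chi-4\nu d_2|H|\ge\frac{\theta^2q^2}\chi-C\rho\|D\|^2.$$

Together with (11), this forces $D=0$. Lemma 2 then gives $Z=0$. Since $h$ is orthogonal to the columns of $B'_J$, (9) becomes $0\ge\|h\|^2$, a contradiction.

So the infimum is not attained. No minimizing sequence has a bounded subsequence, since a limit point would be a minimizer. ∎

## 5. Robustness against Manipulators

### 5.1. Attack Model

The noise of Section 4 uses knowledge of $\Omega$, alters honest ratings, and need not respect the rating range. We now consider profile injection. Honest ratings are exact on $\Omega$, and the attacker appends $n_e$ dummy users who may rate any items. The loss $F$ runs over all ratings, and $X_h$ denotes the honest columns of $X$.

As in Wang & Xu (2012), write each dummy profile as $e^{gnd}+e'$, with $e^{gnd}$ in the column space of $Y$. Let $\eta^2$ be the sum of squares of the vectors $e'$ over all dummy ratings. The matrix formed from $Y$ and the vectors $e^{gnd}$ has loss $\eta^2$.

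### 5.2. Robustness Analysis

**Theorem 3.** *Under (2), with high probability both statements hold.*

*(a) For every attack with $\eta\le(1-\delta)p\sigma_r$, every $X$ of rank at most $r$ with $F(X)\le\eta^2$ satisfies $\|X_h-Y\|\le C\eta/(\delta\sqrt p)$.*

*(b) Suppose that each dummy user rates item 1 as $k$ and every other item as $0$, and that $n_ek^2\ge(1+\delta)^2p^2\sigma_r^2$. Then every $X$ of rank at most $r$ with $F(X)\le\inf F+s^2/(pm)$ satisfies*

$$\|X_h-Y\|\ge c\,\delta\sqrt{pm/\nu}\ \sigma_r.$$

*Moreover, the column space of $X$ is within distance $C\delta^{-1}\sqrt{\nu/(pm)}$ of the coordinate vector $e_1$.*

For the attack in (b) we may take $e^{gnd}=0$, so that $\eta^2=n_ek^2$. As $n_e$ crosses $p^2\sigma_r^2/k^2$, the honest error jumps from $O(\sqrt p\,\sigma_r/\delta)$ to a large multiple of $\sigma_r$.

*Proof.* Part (a) follows from Theorem 2(a), because $\|P_\Omega(X_h-Y)\|\le\eta$.

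For (b), let $F_0=\inf F$. In (5), take $h$ to be the true ratings and give each dummy user the factor $\tau k\omega$. The dummy loss tends to zero, so $F_0\le(1+O(\rho))s^2$.

Let $X$ be as in the statement, and apply Lemma 2 to $X_h$ and $Y$. Discard item 1 and the exceptional rows in part 1. The remaining rows of $A+W$ have smallest singular value at least $0.9\sqrt m$. By part 2, $(B+Z)_L$ has smallest singular value at least $0.9\sqrt n$. Thus

$$\sigma_r((X_h)_-)\ge\sigma_r/2. \tag{12}$$

In particular, the column space $\mathcal N$ of $X$ has dimension $r$. Let $\psi$ be the angle between $e_1$ and $\mathcal N$. Write $\mathcal N=\operatorname{span}(x)\oplus\mathcal N_0$, where $\|x\|=1$, $x_1=\cos\psi$, and $\mathcal N_0$ is orthogonal to both $x$ and $e_1$. Write the honest columns as $t_jx+g_j$ with $g_j\in\mathcal N_0$.

Let $\ell_1^2$ be the honest loss on item 1, let $\ell_-^2$ be the remaining honest loss, and put $\ell^2=\ell_1^2+\ell_-^2$. The dummy loss is at least $n_ek^2\sin^2\psi$, so

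$$\ell^2+n_ek^2\sin^2\psi\le F_0+s^2/(pm). \tag{13}$$

Now build a competitor. Replace $x_1$ by $1/\tau$, replace $t_j$ by $\tau Y_{1j}$ for $j\in J$, and fit each dummy user by $\tau k$ times the new $x$. As $\tau\to0$, the dummy loss and the loss on item 1 vanish. The other observed entries move by at most $\|t_J\|\sin\psi$ in norm. Also $\|t_J\|\cos\psi\le\ell_1+y_1$, with $y_1$ as in (8). Therefore

$$\sqrt{F_0}\cos\psi\le\ell_-\cos\psi+(\ell_1+y_1)\sin\psi\le\ell+y_1\sin\psi.$$

Square this inequality, and use (13) and $\ell\le3s/2$, to obtain

$$(n_ek^2-F_0-y_1^2)\sin^2\psi\le s^2/(pm)+3sy_1\sin\psi.$$

The coefficient on the left is at least $\delta s^2$. By (8), $\sin\psi\le C\delta^{-1}\sqrt{\nu/(pm)}$, which is the claim about the column space.

Finally, $(X_h)_--x_-t^T$ has rank at most $r-1$, so (12) gives $\|t\|\sin\psi\ge\sigma_r/2$. The first row of $X_h$ has norm $\|t\|\cos\psi\ge c\delta\sqrt{pm/\nu}\,\sigma_r$. The first row of $Y$ has norm at most $\sigma_r\sqrt{\nu/m}$, which is negligible in comparison. ∎

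**Remark.** The profiles in (b) form a targeted attack with one target, although they rate every item. They require no knowledge of $\Omega$. Take $m=n$, ratings in $[-k,k]$, $\sigma_r\asymp kn$ and $p=(\log n)^2/n$. Then $O(\log^4n)$ dummy users drive the honest RMSE of the unboxed program to order at least $k\log n$. On the same data, the honest RMSE of the boxed program is $o(k)$, by Theorem 2 of Wang & Xu (2012). The robustness to targeted attacks that they found thus depends on the box.

## 6. Concluding Discussions

For sparse random samples, unconstrained matrix factorization has oracle-order error up to noise $p\sigma_r/\sqrt2$, and can fail completely beyond that level. An attack on a single item and its raters is asymptotically the cheapest way to cause the failure.

Our results concern global optima, not algorithms. They do not cover constant $p$ close to $1$ or nonuniform sampling. We also leave open whether the factor $1/\delta$ in Theorem 1(a) can be removed.

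# Appendices

## A. Proof of Lemma 1: Properties of the Sample

We use only that $\rho\le c\nu^{-4}$, $p\le\rho^{13}$ and $pm\ge\rho^{-11}\log n$.

**(S1) and (S2).** The degree bounds follow from Chernoff's inequality. For the rest we use the matrix Bernstein inequality (Tropp, 2012). Consider a sum of independent centered matrices with dimensions at most $n$, norms at most $b$, and total variance at most $v$. With probability at least $1-n^{-12}$, its operator norm is at most $C(\sqrt{v\log n}+b\log n)$.

For (S1), take $b=\nu/m$ and $v=p\nu/m$, or the same quantities with $n$ in place of $m$, and apply a union bound. For (S2), take $b=1$ and $v=pn$. This gives $\|\Xi\|_2^2\le Cs^2\log n/(pm)\le C\rho^{11}s^2$.

**(S3).** We count sign patterns, following Srebro et al. (2004). A family of $N$ polynomials of degree at most $4$ in $v\le N$ real variables has at most $(CN/v)^v$ sign patterns (Warren, 1968; Pollack & Roy, 1993). Apply this to the polynomials $(\langle u_i,v_j\rangle-Y_{ij})^2-\rho^6$. As $X$ ranges over matrices of rank at most $r$, there are at most $\exp(Cnr\log n)$ sets of the form

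$$\{(i,j):|X_{ij}-Y_{ij}|>\rho^3\}.$$

A fixed set of size at least $\rho^6mn$ contains at least $\rho^6pmn/2$ sampled entries, except with probability $\exp(-\rho^6pmn/8)$. A union bound makes this hold for all of our sets of that size. Any corresponding $X$ has $\|P_\Omega(X-Y)\|^2>\rho^{12}pmn/2\ge4s^2$.

**(S4).** The squared row norms of $U$ and $V$ are at most $\nu/m$ and $\nu/n$. Theorem 4.1 of Candès & Recht (2009) then gives, with high probability,

$$\|P_TP_\Omega P_T-pP_T\|_2\le Cp\sqrt{\nu\log n/(pm)},$$

provided that the right side is less than $p$. Here it is at most $\rho p$. ∎

## B. Proof of Lemma 2: Bounds on the Factors

The argument does not use $m\le n$, so it also applies to the transposed matrices. Write $\Delta=X-Y$.

### Step 1: Choice of factorization

Fix an $r$-dimensional subspace $\mathcal N$ containing the columns of $X$. Among all $m\times r$ matrices $A+W$ with columns in $\mathcal N$, minimize

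$$x^2:=d_1\sum_i\min(\|w_i\|,\rho)^2.$$

The minimum is attained, because the objective is the minimum of finitely many nonnegative quadratic functions. We claim that

$$x^2\le\rho^4pmn/2. \tag{B.1}$$

Call an entry *bad* if $|\Delta_{ij}|>\rho^3$. By (S3), all but $\rho^3n$ columns have at most $\rho^3m$ bad entries. These columns satisfy $\sum b_jb_j^T\succeq nI/2$. Among them, choose a set $S$ of $r$ columns that maximizes $|\det B_S|$.

By Cramer's rule, each of their vectors $b_j$ is a combination of the rows of $B_S$ with coefficients in $[-1,1]$. Hence $\sigma_{\min}(B_S)^2\ge1/(2r)$. The candidate

$$X_{:,S}B_S^{-T}=A+\Delta_{:,S}B_S^{-T}$$

has $\|w_i\|\le2r\rho^3$ outside at most $r\rho^3m$ rows. Its objective is at most $(4\nu^2\rho^6+\nu\rho^5)pmn$, which proves (B.1).

For the minimizing $W$, let $R=\{i:\|w_i\|>\rho\}$, and let $\bar W$ be $W$ with these rows set to zero. By (B.1), $|R|\le\rho^2m/2$, which proves part 1. Also,

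$$\sigma_{\min}((A+W)_{R^c})\ge\sqrt{m-\nu|R|}-\rho\sqrt m>0.$$

So $A+W$ spans $\mathcal N$, and $X=(A+W)(B+Z)^T$ for some $Z$.

With $R$ held fixed, $W$ also minimizes $\sum_{i\notin R}\|w_i\|^2$. The normal equations give $(A+W)^T\bar W=0$, and hence

$$\|A^T\bar W\|=\|\bar W^T\bar W\|\le\rho\sqrt m\,\|\bar W\|. \tag{B.2}$$

### Step 2: The user factors

Let $H=\{j:|\Omega_j\cap R|>\rho^2d_2\}$. For $j\in H$ we have $(\Xi^T\mathbf 1_R)_j\ge\rho^2d_2/2$. By (S2),

$$d_2|H|\le\rho^6d_1|R|\le\rho^4x^2. \tag{B.3}$$

For $j\in L$, multiply the identity $\Delta_{ij}=(a_i+w_i)^Tz_j+w_i^Tb_j$ by $a_i$ and sum over $i\in\Omega_j\setminus R$. This gives

$$\sum_{i\in\Omega_j\setminus R}a_iD_{ij}=G_jz_j+g_j, \tag{B.4}$$

where

$$G_j=\sum_{i\in\Omega_j\setminus R}a_i(a_i+w_i)^T,\qquad g_j=pA^T\bar Wb_j+\Big(\sum_i\Xi_{ij}a_i\bar w_i^T\Big)b_j.$$

We bound the three terms of (B.4).

- By (S1) and the definitions of $R$ and $H$, $\|G_j-d_2I\|_2\le4\nu\rho d_2$.
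- The left side differs from $A^TD_{:,j}$ by at most $\rho\sqrt{\nu d_2}\,\|D_{:,j}\|$.
- By (B.2) and (S2),

$$\Big(\sum_j\|g_j\|^2\Big)^{1/2}\le p\sqrt{\nu n}\,\|A^T\bar W\|+\nu\|\Xi\|_2\|\bar W\|\le2\nu\rho\sqrt{d_2}\,x.$$

Now sum over $j\in L$. Using $\|A^TD\|/\sqrt{d_2}=\|U^TD\|/\sqrt p$ and (3), we get

$$\sqrt{d_2}\,\|Z_L\|\le\|U^TD\|/\sqrt p+C\nu\rho(\|D\|+x). \tag{B.5}$$

Define $y^2=d_2\sum_j\min(\|z_j\|,\rho)^2$. Then (B.3) and (B.5) imply

$$y\le2\|D\|+C\nu\rho\,x. \tag{B.6}$$

### Step 3: The item factors

By (B.1), (B.6) and $\|D\|^2\le4p^2mn$, we have $y^2\le\rho^4pmn/2$. So $R'=\{j:\|z_j\|>\rho\}$ has at most $\rho^2n/2$ elements. Let $\bar Z$ be $Z$ with these rows set to zero, and let $H'=\{i:|\Omega^i\cap R'|>\rho^2d_1\}$. As in (B.3), $d_1|H'|\le\rho^4y^2$.

For $i\notin H'$, multiply $\Delta_{ij}=(b_j+z_j)^Tw_i+z_j^Ta_i$ by $b_j$ and sum over $j\in\Omega^i\setminus R'$. The left side has norm at most $\sqrt{2\nu d_1}\,\|D_{i,:}\|$. By (S1), the matrix multiplying $w_i$ has smallest singular value at least $d_1/2$. The remaining terms, taken over all $i$, have norm at most

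$$p\sqrt m\,\|B^T\bar Z\|+\nu\|\Xi\|_2\|\bar Z\|\le2\sqrt{\nu d_1}\,y.$$

Therefore

$$x\le\sqrt{d_1}\,\|W_{H'^c}\|+\rho\sqrt{d_1|H'|}\le C\sqrt\nu\,(\|D\|+y).$$

Since $\nu^{3/2}\rho$ is small, combining this with (B.6) gives $x\le C\sqrt\nu\,\|D\|$. Substituting into (B.3) and (B.5) proves part 2.

### Step 4: Excluding large factors

Assume (4). Part 2 gives

$$\nu|H|\le4\rho d_1,\qquad\|Z_L\|\le(1-\delta/2+2\sqrt\rho)\sqrt{d_1}.$$

For any item $i$, let $J_i=\Omega^i\cap L$. By (S1) and $B^TB\succeq nI$, every $w\in\mathbb R^r$ satisfies

$$\|B_{J_i}w\|^2\ge(1-5\rho)\,p\,\|Bw\|^2,\qquad\|Z_{J_i}w\|\le(1-\delta/2+2\sqrt\rho)\sqrt p\,\|Bw\|.$$

Consequently, for every item,

$$\|(B+Z)_{J_i}w\|\ge\frac\delta4\sqrt p\,\|Bw\|. \tag{B.7}$$

On $\Omega$ we have $(b_j+z_j)^Tw_i=D_{ij}-a_i^Tz_j$. Apply (B.7) with $w=w_i$, sum over $i$, and use (S1):

$$\frac\delta4\sqrt p\,\|WB^T\|\le\|D\|+\sqrt{2d_2}\,\|Z_L\|\le C\|D\|. \tag{B.8}$$

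In particular, $\sqrt{d_1}\|W\|\le C\|D\|/\delta$, and so $\|W\|\le C\sqrt{pm}/\delta\le\sqrt m/10$. From the identity

$$\Delta=WB^T+(A+W)Z^T \tag{B.9}$$

we conclude that $\|\Delta_{:,L}\|\le C\|D\|/(\delta\sqrt p)$.

Now apply everything proved so far to $X^T$ and $Y^T$. This gives a set $L'$ of items with $\nu|L'^c|\le4\rho d_2$ and $\|\Delta_{L'}\|\le C\|D\|/(\delta\sqrt p)$. Returning to the original factorization,

$$\sigma_{\min}((A+W)_{L'})\ge\sqrt{m-4\rho d_2}-\sqrt m/10\ge\sqrt m/2.$$

Restrict (B.9) to the rows in $L'$ and use (B.8). This yields $\sqrt m\,\|Z\|\le C\|D\|/(\delta\sqrt p)$. A final use of (B.9) gives the same bound for $\|\Delta\|$, which proves part 3. ∎
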